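\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bTh}{\boldsymbol\Theta}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\bLa}{\boldsymbol\Lambda}
\newcommand{\bSi}{\boldsymbol\Sigma}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\mb}[1]{\mathbf{#1}}

\begin{document}

\title{Free Entropy of Two-phase Unsourced Random Access: Penalized Side Channel and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short rigorous proof of the free entropy formula that Jiang and Wang derived for two-phase unsourced random access (URA) in massive multiple input multiple output (MIMO) systems. We delete some of the measurements, add a Gaussian side channel, and choose its strength to minimize the mutual information plus an explicit penalty. At a minimizer, one more measurement carries almost exactly the information allowed by the Gaussian upper bound. Hence the minimum barely moves as measurements are deleted, and the formula follows by telescoping. The proof needs no replica assumption, adaptive interpolation path, or averaging over perturbations. It covers the full matrix-valued formula for every sub-block length, antenna-to-user ratio and positive noise variance, with error $O(K^{-1/4})$ for $K$ active users.
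\end{abstract}
\begin{IEEEkeywords}
Unsourced random access, massive MIMO, free entropy, replica formula, mutual information, logarithmic Sobolev inequality.
\end{IEEEkeywords}

\section{Introduction}
In massive machine-type communication, many devices send short packets to a base station (BS) at unpredictable times. Unsourced random access (URA) \cite{Poly} models this traffic by giving all devices one codebook and asking the BS only for the list of messages. Jiang and Wang \cite{JW} proposed a two-phase URA scheme for massive multiple input multiple output (MIMO) systems. Its first phase estimates the channels, which then form the sensing matrix of a multiple measurement vector (MMV) problem in the second phase. Their main result \cite[Theorem 1]{JW} expresses the free entropy of that problem through a function of a $2^L\times2^L$ matrix, where $L$ is the sub-block length. Like the earlier calculations in \cite{Tanaka,GV,Zhu}, it assumes an analytic continuation, an exchange of limits, and replica symmetry.

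For scalar signals, such formulas have several rigorous proofs. The authors in \cite{KM} obtained one inequality by interpolation, and those in \cite{BMDK} obtained the converse through spatial coupling. Reeves and Pfister \cite{RP} added measurements one at a time and controlled each increment by a conditional central limit theorem \cite{Reeves}. Their argument requires a single-crossing property of the prior.

A second line of work is adaptive interpolation \cite{BM,GLM}, which is the simplest existing route known to us. It was extended to matrix signals in \cite{Aubin} under an unproved technical assumption. A refinement that avoids such assumptions was given in \cite{BR} for finite-rank spiked models, using the overlap concentration theorem of \cite{Barbier}. The recent preprint \cite{Interp} also treats inference in Gaussian channels by interpolation, using convexity in the channel strengths and a small perturbation.

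A third line identifies the limit as the solution of a Hamilton--Jacobi equation \cite{DM,CMX}, and covers generalized linear models with scalar signals \cite{CX}. We borrow two ideas from it: the Hopf--Lax infimum, and the observation that fluctuations can be controlled where a smooth function touches the free entropy. From \cite{RP,Reeves} we borrow the study of a single measurement and its entropy decomposition.

The formula itself is not new. This paper contributes the following.
\begin{itemize}
\item We prove \cite[Theorem 1]{JW} without its replica assumptions, for every bounded prior and with an explicit error rate. The proof is a telescoping sum of finite-dimensional minima.
\item We replace the conditional central limit theorem by a short consequence of the Gaussian logarithmic Sobolev inequality. Both error terms that it leaves are controlled by a single inequality expressing minimality.
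\end{itemize}

\section{System Model}
Let $K$ be the number of active users, $M$ the number of BS antennas, $\alpha=M/K$ and $q=2^L$. With the power normalization of \cite{JW}, one sub-block of the second phase is described by
\begin{equation}
\mb Y=\mb S\mb X+\boldsymbol\Xi .\label{model}
\end{equation}
The three matrices on the right are independent. The entries of $\mb S\in\mathbb C^{M\times K}$ are i.i.d. $\mathcal N_{\mathbb C}(0,1/M)$, and those of $\boldsymbol\Xi\in\mathbb C^{M\times q}$ are i.i.d. $\mathcal N_{\mathbb C}(0,\sigma^2)$ with $\sigma^2>0$. The rows of $\mb X\in\mathbb R^{K\times q}$ are i.i.d. with law $p$. In URA, $p$ is uniform on the $q$ standard basis vectors, but we allow any law on the unit ball. The Bayes-optimal partition function is
\begin{equation}
\cZ(\mb Y,\mb S)=\int p^{\otimes K}({\rm d}\hat{\mb X})\exp\big(-\sigma^{-2}\|\mb Y-\mb S\hat{\mb X}\|^2\big).\label{part}
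\end{equation}
Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $|\mb A|$ is the determinant of a matrix $\mb A$, $h$ is differential entropy, and logarithms are natural. The constant $c$ may change from line to line. It depends only on $q$, $\sigma^2$ and positive lower and upper bounds for $\alpha$.

We work with an equivalent real model. Put $N=2M$ and $\bTh=\mb X/\sqrt{M\sigma^2}$. The real and imaginary parts of the rows of $\sqrt2\,\mb Y/\sigma$ are the $N$ measurements
\begin{equation}
\mb y_i=\mb g_i\bTh+\bxi_i,\qquad i=1,\dots,N,
\end{equation}
where $\mb g_i\in\mathbb R^{1\times K}$ and $\bxi_i\in\mathbb R^{1\times q}$ are independent standard Gaussian vectors. Let $P$ be the law of $\bTh$. Every $\bth$ in its support, with rows $\bth_k$, satisfies
\begin{equation}
\|\bth_k\|^2\le c/K,\qquad \|\bth\|^2\le c.\label{bdd}
\end{equation}

\section{Proposed Proof Scheme}
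\subsection{A Brief Review of Interpolation Schemes}
Interpolation trades the measurements for a side channel that observes each user separately. In the adaptive version \cite{BM,GLM,Aubin,BR}, the strength of this channel solves a differential equation driven by the mean overlap. The remainder is small if the overlap concentrates, but concentration is available only on average over a perturbation. One must therefore also show that the adaptive path is compatible with this averaging, through a Jacobian bound or a comparison of matrix differential equations.

\subsection{Proposed Penalized Side Channel}
Keep the first $m$ measurements and add the observation $\mb R=\bTh\mb B+\mb Z$. Here $\mb B$ is a deterministic real matrix with $q$ rows, and $\mb Z$ is independent standard Gaussian noise. The data, the estimation error and the error matrix are
\begin{equation}
\cY=\big((\mb g_i,\mb y_i)_{i\le m},\mb R\big),\qquad \mb W=\bTh-\E[\bTh|\cY],\qquad \mb D=\E[\mb W^T\mb W].
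\end{equation}
By (\ref{bdd}), $\Tr\mb D\le c$. The statistic $\mb R\mb B^T$ is sufficient for $\bTh$ in the side channel, and its law given $\bTh$ depends on $\mb B$ only through $\bLa=\mb B\mb B^T$. We may therefore define
\begin{equation}
I_m(\bLa)=I(\bTh;\cY),\qquad J_m(\bLa)=I_{m+1}(\bLa)-I_m(\bLa).
\end{equation}
Appending a column $\sqrt t\,\mb v$ to $\mb B$ shows that, for $t\ge0$ and independent standard Gaussian noise $\mb n\in\mathbb R^K$,
\begin{equation}
I_m(\bLa+t\mb v\mb v^T)-I_m(\bLa)=I(\bTh;\mb u|\cY),\qquad \mb u=\sqrt t\,\bTh\mb v+\mb n.\label{add}
\end{equation}

When $n\in\{1,\dots,N\}$ measurements are deleted, we set
\begin{equation}
G_n=\min_{\bLa\succ0}\big\{I_{N-n}(\bLa)+\phi_n(\bLa)\big\},\qquad
\phi_n(\bLa)=\tfrac12\big(\Tr\bLa-nq-n\log|\bLa/n|\big)\ge0.\label{G}
\end{equation}
We will see that $G_1$ is the mutual information of (\ref{model}) up to a bounded error, while $G_N$ is exactly its replica prediction. It then suffices to compare consecutive values.

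This scheme has two advantages. First, each minimizer is simply inserted into the two neighboring problems. The minimizers may be non-unique or jump with $n$, so no path is constructed and phase transitions need no separate treatment. Second, minimality gives the required fluctuation bounds at the minimizer itself, so no perturbation is averaged.

\section{Free Entropy Analysis for the URA Model}
\subsection{Evaluating the Free Entropy}
The free entropy is $\mathcal F=\lim_{K\to\infty}K^{-1}\E\log\cZ(\mb Y,\mb S)$ at fixed $\alpha$. This is also the quantity in \cite[Eq.~(11)]{JW}, because $(\E\cZ^r-1)/r\to\E\log\cZ$ as $r\downarrow0$ by monotone convergence.

Let $\mb x\sim p$ and $\mb z\sim\mathcal N_{\mathbb C}(0,\mb I_q)$ be independent row vectors, and put $\mb C=\E[\mb x^T\mb x]$ and $\boldsymbol\Delta=\sigma^2\mb I$. For a real symmetric matrix $\mb E\succeq0$, write $\bSi=\boldsymbol\Delta+\mb E/\alpha$. The free entropy function of \cite[Eq.~(12)]{JW} is
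\begin{align}
\bar\Phi(\mb E)&=-\Tr\big(\bSi^{-1}(\alpha\boldsymbol\Delta+\mb C)\big)-\alpha\log|\bSi|+\psi(\bSi),\label{Phi}\\
\psi(\bSi)&=\E\log\int p({\rm d}\hat{\mb x})\exp\big(2\mb x\bSi^{-1}\hat{\mb x}^T+2\mathfrak R(\mb z)\bSi^{-1/2}\hat{\mb x}^T-\hat{\mb x}\bSi^{-1}\hat{\mb x}^T\big).\nonumber
\end{align}

\begin{theorem}\label{main}
For all $K$ and $M$,
\begin{equation}
\Big|\frac1K\E\log\cZ(\mb Y,\mb S)-\max_{\mb E\succeq0}\bar\Phi(\mb E)-\alpha q\log\sigma^2\Big|\le cK^{-1/4},\label{result}
\end{equation}
and $\Var\big(K^{-1}\log\cZ(\mb Y,\mb S)\big)\le c/K$. In particular, $\mathcal F$ exists and equals $\max_{\mb E\succeq0}\bar\Phi(\mb E)+\alpha q\log\sigma^2$.
\end{theorem}
\begin{IEEEproof}
Given in Appendix \ref{apA}.
\end{IEEEproof}

The term $\alpha q\log\sigma^2$ does not depend on $\mb E$. It is present in \cite[Eq.~(39)]{JW} and dropped in \cite[Eq.~(12)]{JW}. No symmetry is imposed on $\mb E$. For the URA prior, the limit $\mathcal F$ is unchanged if $\mb X$ is deterministic and only the empirical distribution of its rows tends to $p$. This is checked at the end of Appendix \ref{apA}.

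\subsection{Evaluating the Information in One Measurement}
Besides the chain rule and Jensen's inequality, the proof of Theorem \ref{main} uses four standard facts. In the first two, $\mb a$ is a square-integrable real random vector, $\mathcal G$ is arbitrary data, and $\mb n$ is standard Gaussian noise independent of $(\mb a,\mathcal G)$.
\begin{itemize}
\item \emph{Gaussian bound} \cite{CT}. If $\mb Q$ is the covariance of $\mb a-\E[\mb a|\mathcal G]$, then
\begin{equation}
I(\mb a;\mb a+\mb n|\mathcal G)\le\tfrac12\log|\mb I+\mb Q|\le\tfrac12\Tr\mb Q.\label{gauss}
\end{equation}
\item \emph{I-MMSE relation} \cite{GSV}. For bounded $\mb a$ and $t>0$,
\begin{equation}
\frac{\rm d}{{\rm d}t}I(\mb a;\sqrt t\,\mb a+\mb n|\mathcal G)=\tfrac12\E\big\|\mb a-\E[\mb a|\mathcal G,\sqrt t\,\mb a+\mb n]\big\|^2.\label{immse}
\end{equation}
\item \emph{Logarithmic Sobolev inequality} \cite{Gross}. If a probability measure $\nu$ has a smooth positive density $f$ with respect to the standard Gaussian measure, then
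\begin{equation}
\int\log f\,{\rm d}\nu\le\frac12\int\|\nabla\log f\|^2\,{\rm d}\nu.\label{lsi}
\end{equation}
\item \emph{Efron--Stein inequality} \cite[Theorem 3.1]{BLM}. If $F$ is a square-integrable function of independent variables, and $F_j'$ results from resampling the $j$th variable, then
\begin{equation}
\Var F\le\sum\nolimits_j\E\big[(F-F_j')_+^2\big].\label{es}
\end{equation}
\end{itemize}

Our first proposition bounds $J_m$ from both sides. It involves a fresh measurement with half the usual noise variance. Take $\mb g\sim\mathcal N(0,\mb I_K)$ and $\bxi'\sim\mathcal N(0,\mb I_q/2)$ independent of each other and of everything else, and put
\begin{equation}
\cY^+=(\cY,\mb g,\mb g\bTh+\bxi'),\qquad \mb V=\E[\mb W|\cY^+].\label{V}
\end{equation}
Thus $\mb V$ is the change that this measurement causes in the posterior mean.

\begin{proposition}\label{one}
For every $\bLa\succeq0$, the increment $J_m(\bLa)$ is nonincreasing in $m$, and
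\begin{equation}
\tfrac12\E\log|\mb I+\mb W^T\mb W|-\E\|\mb V\|^2\le J_m(\bLa)\le\tfrac12\log|\mb I+\mb D|.\label{sand}
\end{equation}
\end{proposition}
\begin{IEEEproof}
Given in Appendix \ref{apB}.
\end{IEEEproof}

The two bounds are close if $\mb V$ is small and $\mb W^T\mb W$ concentrates. For the latter we need the partition function of $\cY$, namely
\begin{equation}
\cZ_{m,\mb B}=\int e^{-\cH(\bth)}P({\rm d}\bth),\qquad
\cH(\bth)=\frac12\sum_{i\le m}\|\mb y_i-\mb g_i\bth\|^2+\frac12\|\mb R-\bth\mb B\|^2.
\end{equation}
It equals (\ref{part}) when $m=N$ and $\mb B$ has no columns.

\begin{proposition}\label{var}
If $m\le N$, $\mb B$ has at most $q+1$ columns, and $\|\mb B\|^2\le bK$, then $\Var\log\cZ_{m,\mb B}\le cK$, where $c$ may also depend on $b$.
\end{proposition}
\begin{IEEEproof}
Given in Appendix \ref{apC}.
\end{IEEEproof}

Minimality now closes the gap in (\ref{sand}).

\begin{proposition}\label{opt}
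For $1\le n\le N$, the minimum in (\ref{G}) is attained. At any minimizer $\bLa$, with $m=N-n$,
\begin{equation}
\bLa=n(\mb I+\mb D)^{-1},\qquad 0\le\tfrac12\log|\mb I+\mb D|-J_m(\bLa)\le cK^{1/4}n^{-1/2}.\label{key}
\end{equation}
\end{proposition}
\begin{IEEEproof}
Given in Appendix \ref{apD}.
\end{IEEEproof}

\section{Conclusion}
This paper proved the free entropy formula of two-phase URA by comparing consecutive values of a penalized mutual information. The same argument gave the existence of the limit, self-averaging in mean square, and an error rate. Our result concerns \cite[Theorem 1]{JW}. The later steps of \cite{JW}, which identify the maximizer with the error matrix of (\ref{model}), restrict it to a symmetric form, and predict the error probability, are separate statements that we neither used nor proved.

\appendix
\subsection{Proof of Theorem \ref{main}}\label{apA}
\emph{Consecutive values.} Let $\bLa$ be a minimizer for $G_n$, and put $m=N-n$ and $\lambda=\frac12\log|\mb I+\mb D|$. Since $\bLa=n(\mb I+\mb D)^{-1}$ and $\log s\le s-1$, for $n'=n\pm1\ge1$ we have
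\[
\phi_{n'}(\bLa)-\phi_n(\bLa)=(n'-n)\lambda+\frac q2\Big(n'\log\frac{n'}n-n'+n\Big)\le(n'-n)\lambda+\frac q{2n}.
\]
Insert this same $\bLa$ into the definitions of $G_{n-1}$ and $G_{n+1}$. By (\ref{key}) and $J_{m-1}\ge J_m$,
\begin{align*}
G_{n-1}-G_n&\le J_m(\bLa)-\lambda+\frac q{2n}\le\frac q{2n},&&n\ge2,\\
G_{n+1}-G_n&\le\lambda-J_{m-1}(\bLa)+\frac q{2n}\le cK^{1/4}n^{-1/2},&&n\le N-1.
\end{align*}
Summing each line over $n$ gives $|G_N-G_1|\le cK^{3/4}$.

\emph{The endpoint $n=1$.} Since $\phi_1\ge0$ and $\phi_1(\mb I)=0$, we have $I_{N-1}(0)\le G_1\le I_{N-1}(\mb I)$. By (\ref{gauss}) and (\ref{bdd}), both $I_{N-1}(\mb I)$ and $I_N(0)$ lie between $I_{N-1}(0)$ and $I_{N-1}(0)+c$. Hence
\begin{equation}
|I_N(0)-G_N|\le cK^{3/4}.\label{tel}
\end{equation}
Moreover, the definition of mutual information gives
\begin{equation}
I_N(0)=\E\log\frac{\exp(-\|\boldsymbol\Xi\|^2/\sigma^2)}{\cZ(\mb Y,\mb S)}=-Mq-\E\log\cZ(\mb Y,\mb S).\label{IZ}
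\end{equation}

\emph{The endpoint $n=N$.} By (\ref{key}), a minimizer has the form $\bLa=N\sigma^2\bSi^{-1}$ with $\mb E=\alpha\sigma^2\mb D\succeq0$. We may thus minimize over matrices of this form, with $\mb E\succeq0$ arbitrary. No measurements remain, and the side channel consists of $K$ independent copies of $\sqrt2\,\mb x\bSi^{-1/2}+\sqrt2\,\mathfrak R(\mb z)$. Expanding the square in its Gaussian likelihood, and using $N=2\alpha K$, we get
\begin{align*}
K^{-1}I_0(\bLa)&=\Tr(\bSi^{-1}\mb C)-\psi(\bSi),\\
K^{-1}\phi_N(\bLa)&=\alpha\Tr(\bSi^{-1}\boldsymbol\Delta)+\alpha\log|\bSi|-\alpha q(1+\log\sigma^2).
\end{align*}
Therefore $G_N/K=-\max_{\mb E\succeq0}\bar\Phi(\mb E)-\alpha q(1+\log\sigma^2)$. Together with (\ref{tel}) and (\ref{IZ}), this is (\ref{result}). The variance bound is Proposition \ref{var} without a side channel. This proves the theorem.

\emph{Deterministic signals.} For the remark after the theorem, let $f(\mb X)=\E[\log\cZ(\mb Y,\mb S)|\mb X]$, which is invariant under row permutations. Replacing $\mb X$ by $\mb X'$ changes every exponent in (\ref{part}) by at most
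\[
2\sigma^{-2}\|\mb S(\mb X-\mb X')\|\big(2\sqrt K\|\mb S\|_{\rm op}+\|\boldsymbol\Xi\|\big).
\]
The standard operator norm bound $\E\|\mb S\|_{\rm op}^2\le c$ then gives $|f(\mb X)-f(\mb X')|\le c\sqrt K\|\mb X-\mb X'\|$. If the codeword frequencies in $\mb X$ tend to $1/q$, an i.i.d. matrix $\mb X'$ can be permuted to differ from $\mb X$ in $o(K)$ rows on average. Hence $f(\mb X)=\E f(\mb X')+o(K)$.

\subsection{Proof of Proposition \ref{one}}\label{apB}
Let $\bxi''$ be an independent copy of $\bxi'$ in (\ref{V}), so that $\bxi=\bxi'+\bxi''$ is standard Gaussian. Then $J_m=h(\mb g\bTh+\bxi|\mb g,\cY)-h(\bxi)$, which is nonincreasing in $m$ because conditioning reduces entropy. The upper bound is (\ref{gauss}), since $\mb g\mb W$ has covariance $\mb D$.

For the lower bound, put $\mb e=\mb g\mb W+\bxi$. Given $(\bTh,\cY)$, this vector is Gaussian with covariance $\mb I+\mb W^T\mb W$. As in \cite{Reeves},
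\begin{align*}
J_m&=h(\mb e|\cY)-h(\bxi)-I(\mb g;\mb e|\cY)\\
&\ge h(\mb e|\bTh,\cY)-h(\bxi)-I(\mb g;\mb e|\cY)
=\tfrac12\E\log|\mb I+\mb W^T\mb W|-I(\mb g;\mb e|\cY).
\end{align*}
It remains to show that $I(\mb g;\mb e|\cY)\le\E\|\mb V\|^2$. We use (\ref{lsi}) to bound mutual information by Fisher information, a known device (see, e.g., \cite{Aras}).

Given $(\mb e,\cY)$, the vector $\mb g$ has density $p(\mb e|\mb g,\cY)/p(\mb e|\cY)$ with respect to the standard Gaussian measure. The numerator is a mixture of Gaussian densities with means $\mb g\mb W$, where $\mb W$ is bounded. Differentiating under the integral gives
\[
\nabla_{\mb g}\log p(\mb e|\mb g,\cY)=\E[\bxi\mb W^T|\mb e,\mb g,\cY]
=2\E[\bxi''\mb W^T|\mb e,\mb g,\cY]=2\E[\bxi''\mb V^T|\mb e,\mb g,\cY].
\]
The second equality uses $\E[\bxi''|\bxi,\bTh,\mb g,\cY]=\bxi/2$. The third uses $\E[\mb W|\cY^+,\bxi'']=\mb V$ and the fact that $(\cY^+,\bxi'')$ determines $(\mb e,\mb g,\cY)$. By (\ref{lsi}), Jensen's inequality and the independence of $\bxi''$ and $\mb V$,
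\[
I(\mb g;\mb e|\cY)\le2\E\|\bxi''\mb V^T\|^2=\E\|\mb V\|^2 .
\]

\subsection{Proof of Proposition \ref{var}}\label{apC}
Bounds of this kind are standard \cite{RP,BM}; we include a direct proof. Apply (\ref{es}) to the $m+2K$ independent variables $(\mb g_i,\bxi_i)$, $\mb Z_k$ and $\bTh_k$, where the subscript $k$ selects a row. Let $\langle\cdot\rangle$ average $\bth$ over the posterior given $\cY$. In this proof, primes mark the system in which one variable has been resampled. Jensen's inequality gives
\[
\log\cZ_{m,\mb B}-\log\cZ'_{m,\mb B}=-\log\langle e^{\cH-\cH'}\rangle\le\langle\cH'-\cH\rangle .
\]
It suffices to bound the second moment of the positive part of the right side by $c$.

If $(\mb g_i,\bxi_i)$ or $\mb Z_k$ is resampled, then $\cH'-\cH$ is at most the new term, which is
\[
\tfrac12\|\mb g_i'(\bTh-\bth)+\bxi_i'\|^2\qquad\text{or}\qquad\tfrac12\|(\bTh_k-\bth_k)\mb B+\mb Z_k'\|^2 .
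\]
The primed variables are independent of $(\bTh,\cY)$. For fixed $\bTh$ and $\bth$, each expression has second moment at most $c$ by (\ref{bdd}). By Jensen's inequality, so does its posterior average.

If $\bTh_k$ is resampled, put $\boldsymbol\delta=\bTh_k'-\bTh_k$, so that $\|\boldsymbol\delta\|^2\le c/K$. Then $\mb y_i$ moves by $g_{ik}\boldsymbol\delta$ and $\mb R_k$ moves by $\boldsymbol\delta\mb B$. We have $\langle\mb y_i-\mb g_i\bth\rangle=\E[\bxi_i|\cY]$ and $\langle\mb R_k-\bth_k\mb B\rangle=\E[\mb Z_k|\cY]$, so expanding the squares gives
\[
\langle\cH'-\cH\rangle=\E[\boldsymbol\eta|\cY]\boldsymbol\delta^T+\frac12\|\boldsymbol\delta\|^2\sum_{i\le m}g_{ik}^2+\frac12\|\boldsymbol\delta\mb B\|^2,
\qquad\boldsymbol\eta=\sum_{i\le m}g_{ik}\bxi_i+\mb Z_k\mb B^T.
\]
Since $\E\|\boldsymbol\eta\|^2=mq+\|\mb B\|^2\le cK$ and $\E(\sum_ig_{ik}^2)^2\le cK^2$, all three terms have second moment at most $c$.

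\subsection{Proof of Proposition \ref{opt}}\label{apD}
\emph{Step 1: minimality.} By (\ref{add}) and (\ref{gauss}), $0\le I_m(\bLa+\mb A)-I_m(\bLa)\le c\Tr\mb A$ for $\mb A\succeq0$. Thus the nonnegative function $I_m$ is continuous. The penalty $\phi_n$ tends to infinity when an eigenvalue of $\bLa$ tends to $0$ or $\infty$, so a minimizer $\bLa\succ0$ exists.

Fix a unit column vector $\mb v\in\mathbb R^q$ and put $d=\mb v^T\mb D\mb v=\E\|\mb W\mb v\|^2$. Apply (\ref{add}) and (\ref{immse}) from the base point $\bLa-s\mb v\mb v^T$, with $s>0$ small. They show that $t\mapsto I_m(\bLa+t\mb v\mb v^T)$ has derivative $d/2$ at $t=0$. Also,
\begin{equation}
\phi_n(\bLa+t\mb v\mb v^T)-\phi_n(\bLa)=\frac t2-\frac n2\log\big(1+t\,\mb v^T\bLa^{-1}\mb v\big).\label{pen}
\end{equation}
The two derivatives sum to zero, so $n\mb v^T\bLa^{-1}\mb v=1+d$ for every unit $\mb v$. This proves $\bLa=n(\mb I+\mb D)^{-1}$.

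Now set $t=K^{1/4}n^{1/2}\le cK$ and $\varepsilon=\sqrt K/t=K^{1/4}n^{-1/2}$, and take $\mb u$ as in (\ref{add}), with $\mb n$ independent of $(\bTh,\cY^+)$. By minimality, the sum of (\ref{add}) and (\ref{pen}) is nonnegative. Since $\log(1+s)\ge s-s^2/2$ for $s\ge0$,
\begin{equation}
\gamma\triangleq\frac{td}2-I(\bTh;\mb u|\cY)\le\frac{t^2(1+d)^2}{4n}\le c\sqrt K.\label{deficit}
\end{equation}
In words, $\mb u$ nearly attains the Gaussian bound. This controls both error terms in (\ref{sand}).

\emph{Step 2: $\mb V$ is small.} The chain rule and two applications of (\ref{gauss}) give
\[
I(\bTh;\mb u|\cY)\le I(\bTh;\cY^+|\cY)+I(\bTh;\mb u|\cY^+)\le\Tr\mb D+\frac t2\E\|(\mb W-\mb V)\mb v\|^2.
\]
The last expectation equals $d-\E\|\mb V\mb v\|^2$. Hence $\E\|\mb V\mb v\|^2\le2(\gamma+\Tr\mb D)/t\le c\varepsilon$. Summing over a basis gives $\E\|\mb V\|^2\le c\varepsilon$.

\emph{Step 3: $\mb W^T\mb W$ concentrates.} We express the squared error through a likelihood ratio, in the spirit of the pointwise identities of \cite{VW}. Let $\varphi$ be the Gaussian density with mean $\sqrt t\,\E[\bTh|\cY]\mb v$ and identity covariance, and put
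\[
\Gamma=\log\frac{p(\mb u|\cY)}{\varphi(\mb u)}.
\]
Then $\E\Gamma=td/2+h(\mb n)-h(\mb u|\cY)=\gamma$ and $\E e^{-\Gamma}=1$. Since $|s|\le s+2e^{-s}$ for real $s$, (\ref{deficit}) gives $\E|\Gamma|\le c\sqrt K$.

Take $\mb B=\bLa^{1/2}$ and $\tilde{\mb B}=[\mb B,\sqrt t\,\mb v]$. Then $p(\mb u|\cY)=(2\pi)^{-K/2}\cZ_{m,\tilde{\mb B}}/\cZ_{m,\mb B}$, and the definition of $\Gamma$ rearranges to
\begin{equation}
\frac t2\|\mb W\mb v\|^2=\Gamma-\log\cZ_{m,\tilde{\mb B}}+\log\cZ_{m,\mb B}-\sqrt t\,\mb n^T\mb W\mb v-\frac12\|\mb n\|^2.\label{point}
\end{equation}
Because $\|\tilde{\mb B}\|^2\le nq+t\le cK$, both logarithms have variance at most $cK$ by Proposition \ref{var}. The last two terms have variances $td$ and $K/2$. Each term on the right of (\ref{point}) is therefore within $c\sqrt K$ of its mean in $L^1$, and so
\[
\E\big|\mb v^T(\mb W^T\mb W-\mb D)\mb v\big|\le c\varepsilon.
\]
Taking for $\mb v$ the basis vectors and their normalized pairwise sums gives $\E\|\mb W^T\mb W-\mb D\|\le c\varepsilon$.

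Finally, $\mb A\mapsto\log|\mb I+\mb A|$ is $\sqrt q$-Lipschitz on positive semidefinite matrices, since its gradient is $(\mb I+\mb A)^{-1}$. By Steps 2 and 3, the two bounds in (\ref{sand}) differ by at most $c\varepsilon$. This proves (\ref{key}).

\begin{thebibliography}{99}
\bibitem{Poly} Y. Polyanskiy, ``A perspective on massive random-access,'' in \emph{Proc. IEEE ISIT}, 2017.
\bibitem{JW} J.-C. Jiang and H.-M. Wang, ``Two-phase unsourced random access in massive MIMO: Performance analysis and approximate message passing decoder,'' arXiv:2306.15193, 2023.
\bibitem{Tanaka} T. Tanaka, ``A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, no. 11, 2002.
\bibitem{GV} D. Guo and S. Verd\'u, ``Randomly spread CDMA: Asymptotics via statistical physics,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, no. 6, 2005.
\bibitem{Zhu} J. Zhu, D. Baron, and F. Krzakala, ``Performance limits for noisy multi-measurement vector problems,'' arXiv:1604.02475, 2016.
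\bibitem{KM} S. B. Korada and N. Macris, ``Tight bounds on the capacity of binary input random CDMA systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 11, 2010.
\bibitem{BMDK} J. Barbier, N. Macris, M. Dia, and F. Krzakala, ``Mutual information and optimality of approximate message-passing in random linear estimation,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, no. 7, 2020.
\bibitem{RP} G. Reeves and H. D. Pfister, ``The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 4, 2019.
\bibitem{Reeves} G. Reeves, ``Conditional central limit theorems for Gaussian projections,'' arXiv:1612.09252.
\bibitem{BM} J. Barbier and N. Macris, ``The adaptive interpolation method: A simple scheme to prove replica formulas in Bayesian inference,'' \emph{Probab. Theory Relat. Fields}, vol. 174, 2019.
\bibitem{GLM} J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborov\'a, ``Optimal errors and phase transitions in high-dimensional generalized linear models,'' \emph{Proc. Natl. Acad. Sci.}, vol. 116, no. 12, 2019.
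\bibitem{Aubin} B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris, and L. Zdeborov\'a, ``The committee machine: Computational to statistical gaps in learning a two-layers neural network,'' arXiv:1806.05451.
\bibitem{BR} J. Barbier and G. Reeves, ``Information-theoretic limits of a multiview low-rank symmetric spiked matrix model,'' arXiv:2005.08017, 2020.
\bibitem{Barbier} J. Barbier, ``Overlap matrix concentration in optimal Bayesian inference,'' \emph{Inf. Inference}, vol. 10, no. 2, 2021.
\bibitem{Interp} ``Interpolation is all you need: Mean-field spin-glasses beyond convexity,'' arXiv:2612.24240, 2026.
\bibitem{DM} T. Dominguez and J.-C. Mourrat, ``Statistical mechanics of mean-field disordered systems: A Hamilton--Jacobi approach,'' arXiv:2311.08976, 2023.
\bibitem{CMX} H.-B. Chen, J.-C. Mourrat, and J. Xia, ``Statistical inference of finite-rank tensors,'' \emph{Ann. Henri Lebesgue}, vol. 5, 2022.
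\bibitem{CX} H.-B. Chen and J. Xia, ``Free energy of multi-layer generalized linear models,'' arXiv:2108.12615, 2021.
\bibitem{CT} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, no. 4, 2005.
\bibitem{Gross} L. Gross, ``Logarithmic Sobolev inequalities,'' \emph{Amer. J. Math.}, vol. 97, no. 4, 1975.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford Univ. Press, 2013.
\bibitem{Aras} E. Aras, K.-Y. Lee, A. Pananjady, and T. A. Courtade, ``A family of Bayesian Cram\'er--Rao bounds, and inequalities for log-concave priors,'' in \emph{Proc. IEEE ISIT}, 2019.
\bibitem{VW} K. Venkat and T. Weissman, ``Pointwise relations between information and estimation in Gaussian noise,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 10, 2012.
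\end{thebibliography}

\end{document}
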